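# Combining one-dimensional assignments in a planar Quarck model: two are worth one, three reach the optimal scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ independent points of the unit square, with bounded density, be moved by i.i.d. shifts of scale $\varepsilon_n$ that have a density and finite variance. Projecting on a line and sorting recovers the correspondence up to the scale $n^{-2}$. D'Achille, Levillain, Moyal and Schlather suggested combining the assignments obtained from two directions. We study the best policy that sees only the assignments from $k$ fixed directions. For $k=2$, its limiting failure probability equals that of the better single direction. For $k\ge3$, the critical scale jumps to $n^{-1}$, which cannot be beaten even with all coordinates. When $k\geq3$ and $n\varepsilon_n\to0$, we find the optimal failure probability with its sharp constant and attain it by a form of majority vote. In this regime, for Gaussian shifts, three well-chosen directions lose only a factor $2\sqrt3/\pi\approx1.10$ against full information.

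## 1. Introduction and model definition

**Tracking by sorting.** To follow indistinguishable objects between two satellite images, one can project both images on a line and match points of equal rank. For the resulting one-dimensional model, due to Quarck, D'Achille, Levillain, Moyal and Schlather [DLMS26] proved a Poisson limit for the error count when the shifts are of order $n^{-2}$. They propose, as an extension, to solve the assignment problem in two orthogonal directions and to find a policy for combining the results. We determine how much can be gained in this way, with two directions or more.

**Planted matchings and sliced transport.** Particle tracking was posed as an inference problem in [CKK+10]. When all coordinates are available, the critical scale in dimension $d$ is $n^{-2/d}$. See Kunisky–Niles-Weed [KN22] and Wang–Wu–Xu–Yolou [WWXY22] for the Gaussian model, and Schwengber–Oliveira [SO24] for general laws. Woo [Woo26] computes the leading coefficient of the optimal error rate in a Poisson model with bounded shifts, and predicts its Gaussian value. Like the lower bounds in these works, ours exchange the partners of two confusable points. Here, however, confusable points may be far apart.

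In computational optimal transport, assignments obtained by sorting are selected by cost [MCG+23], averaged [LDB+24], or used to propose local improvements [JLQY26]. A separate question is how many projections determine a point set [LS26]. We know of no earlier determination of the best way to recover a planted matching from the assignments themselves.

**Model.** We write $[n]=\{1,\dots,n\}$. The assumptions in the next definition hold throughout.

**Definition 1.1 (Planar Quarck model).** The blue points $B_1,\dots,B_n$ are i.i.d. with a bounded density $f$ on $[0,1]^2$. The shifts $Z_1,\dots,Z_n$ are i.i.d. with a density $g$ on $\mathbb R^2$, finite second moment and covariance matrix $\Sigma$. The red points are
$$R_i=B_i+\varepsilon Z_i,\qquad \varepsilon=\varepsilon_n>0.$$
The point $B_i$ carries the label $i$, and $R_i$ carries the label $\sigma(i)$, where $\sigma$ is a uniform permutation of $[n]$. The blue points, the shifts and $\sigma$ are independent.

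Fix a set $\Theta=\{\theta_1,\dots,\theta_k\}$ of pairwise non-parallel unit vectors, which we identify with $[k]$.

**Definition 1.2 (Assignments and policies).** Put $\tau_a(i)=j$ if the rank of $\langle B_i,\theta_a\rangle$ among the blue projections equals that of $\langle R_j,\theta_a\rangle$ among the red ones. The *assignment* in direction $a$ is the bijection of labels $\pi_a=\sigma\circ\tau_a$. A *policy* is a map from $(\pi_1,\dots,\pi_k)$ to a permutation $\hat\sigma$. It may depend on $f,g,\varepsilon$ and $\Theta$.

A policy thus knows which point each direction matches to which, but sees neither coordinates nor ranks. Appendix A examines what changes when ranks are kept.

## 2. Optimal failure probability

Let $\mathcal E_n(\Theta)$ be the minimum of $\mathbb P(\hat\sigma\ne\sigma)$ over all policies. Let $D=Z_1-Z_2$, let $f_a$ be the density of $\langle B_1,\theta_a\rangle$, and set
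$$c_a=\tfrac12\,\mathbb E|\langle D,\theta_a\rangle|\,\|f_a\|_2^2 .$$
For $\varepsilon_n\sim\alpha n^{-2}$, the Poisson parameter of [DLMS26] in direction $a$ is $\alpha c_a$.

**Theorem 2.1 (Two directions).** *Let $k=2$ and $c=\min(c_1,c_2)$.*

1. *If $n^2\varepsilon_n\to\alpha\in[0,\infty]$, then $\mathcal E_n(\Theta)\to1-e^{-\alpha c}$.*
2. *If $n\varepsilon_n\to0$, the least expected number of mismatched blue points over all policies is $(2c+o(1))n^2\varepsilon_n$.*

*Both values are attained by returning the assignment with the smaller $c_a$ and ignoring the other.*

With more directions we use the following policy.

**Definition 2.2 (Spliced vote).** Take an odd number of assignments, and repeat the following step while labels remain. Find a blue label $i$ and a red label $j$ matched by more than half of the assignments. Output $i\mapsto j$ and delete both labels. In each dissenting assignment, replace the two arrows $i'\mapsto j$ and $i\mapsto j'$ by $i'\mapsto j'$. If no pair has a majority, complete the output arbitrarily.

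The splicing step is known as edge shrinking in the genome median problem [Cap03, XS08], and as dipole contraction for edge-coloured graphs [BGRR11].

For a set $J$ of $2h+1\ge3$ directions, list the polar angles of the lines $\mathbb R\Sigma^{1/2}\theta$, $\theta\in J$, as an increasing sequence $(t_a)_{a\in\mathbb Z}$ with $t_{a+2h+1}=t_a+\pi$. Define
$$\kappa(J)=\sum_{a=1}^{2h+1}\cot(t_{a+h}-t_a),\qquad \kappa^*(\Theta)=\min_{J\subseteq\Theta,\ |J|\ge3\text{ odd}}\kappa(J),$$
and
$$\rho_n=\sqrt{\det\Sigma}\,\|f\|_2^2\,n^2\varepsilon_n^2 .$$

**Theorem 2.3 (Three or more directions).** *Let $k\ge3$.*

1. *If $n\varepsilon_n\to0$, then $\mathcal E_n(\Theta)\sim\kappa^*(\Theta)\rho_n$. This is attained by the spliced vote on a minimizing subset $J$.*
2. *If $\ell$ is the largest odd integer not exceeding $k$, then*
$$\kappa^*(\Theta)\ge\ell\tan\frac{\pi}{2\ell}.$$
*Equality holds exactly when $\ell$ of the lines $\mathbb R\Sigma^{1/2}\theta_a$ are equally spaced.*
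3. *If $n\varepsilon_n\to\infty$, then $\mathcal E_n(\Theta)\to1$.*

In particular, the optimal constant depends on the shifts only through their covariance. Moreover, an even number of directions always contains one that can be discarded without changing this constant.

For comparison, let $\mathcal E_n^{\rm full}\le\mathcal E_n(\Theta)$ be the least failure probability of an estimator that sees the coordinates of all labelled points. The following benchmark is close to the results cited in Section 1. We include a proof to have it under our assumptions.

**Proposition 2.4.** *If $n\varepsilon_n\to\infty$, then $\mathcal E_n^{\rm full}\to1$. If the shifts are Gaussian and $n\varepsilon_n\to0$, then $\mathcal E_n^{\rm full}\sim\frac\pi2\rho_n$.*

The proofs are in Section 4.

## 3. Preliminary results

Constants $C$ may depend on $f,g,\Theta$ and on any parameters shown as subscripts. Ties between projections have probability zero and are ignored.

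### 3.1 On the swaps of a pair

Call $X_i=(B_i,Z_i)$ a *particle*, and let $\mu$ be its law. Two particles are *swapped* in direction $a$ if their blue points and their red points come in opposite orders along $\theta_a$. The *type* $A_{ij}\subseteq[k]$ of the pair $\{i,j\}$ is the set of such directions. Thus $A_{12}=A((B_1-B_2)/\varepsilon,D)$, where
$$A(u,d)=\{a:\langle u,\theta_a\rangle\langle u+d,\theta_a\rangle<0\}.$$

Put $W_i=1+|Z_i|$. Given $X_i$ and $Z_j$, the condition $a\in A_{ij}$ confines $B_j$ to a strip orthogonal to $\theta_a$, of width at most $\varepsilon W_iW_j$. Under $f$, a strip has probability at most $C$ times its width. The intersection of two such strips with different directions has probability at most $C$ times the product of their widths. We call these the *strip bounds*. In particular,
$$\mathbb P(A_{12}\ne\emptyset\mid X_1)\le C\varepsilon W_1.\tag{3.1}$$

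For $|A|\ge2$, let
$$q_A=\mathbb E\,\mathrm{Leb}\{u:A(u,D)=A\}\le C\,\mathbb E|D|^2 .$$
For $|A|\le1$, set $q_A=\infty$.

Fix $L$ with $\mathbb P(|Z_1|\le L)>0$, and call a pair *short* if both of its shifts have norm at most $L$. Let $p_A$ be the probability that $\{1,2\}$ is short and of type $A$. Define $c_a^L$ and $q_A^L$ by restricting the expectations in $c_a$ and $q_A$ to short pairs, keeping $q_A^L=\infty$ for $|A|\le1$. These increase to $c_a$ and $q_A$ as $L\to\infty$.

**Lemma 3.1.** *For $|A|\ge2$, we have $\mathbb P(A_{12}=A)\le\|f\|_2^2q_A\varepsilon^2$. As $\varepsilon\to0$, the probability $p_\emptyset$ has a positive limit, and*
$$\mathbb P(a\in A_{12})\sim2c_a\varepsilon,\qquad p_{\{a\}}\sim2c_a^L\varepsilon,\qquad p_A=(1+o(1))\|f\|_2^2q_A^L\varepsilon^2\quad(|A|\ge2).$$
*For small $\varepsilon$ and every $A$ with $p_A>0$,*
$$\mathbb P(\{1,2\}\text{ is short and of type }A\mid X_1)\le C_L\,p_A.\tag{3.2}$$

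*Proof.* The density $\gamma(v)=\int f(x)f(x+v)\,dx$ of $B_1-B_2$ is continuous, and is at most $\gamma(0)=\|f\|_2^2$. We have
$$\mathbb P(A_{12}=A)=\varepsilon^2\,\mathbb E\int\mathbf 1\{A(u,D)=A\}\,\gamma(\varepsilon u)\,du,$$
and likewise with the restriction to short pairs. Dominated convergence gives the claims for $|A|\ge2$. The same computation on the line gives $\mathbb P(a\in A_{12})$. It also gives $p_{\{a\}}$, because larger types contribute $O(\varepsilon^2)$. The claim on $p_\emptyset$ follows from (3.1).

Finally, the strip bounds show that the left side of (3.2) is at most $C_L\varepsilon^{\min(|A|,2)}$. This is the order of $p_A$ whenever $p_A>0$. ∎

### 3.2 On the areas $q_A$

**Lemma 3.2.** *Let $k\ge3$.*

1. *For every $J\subseteq[k]$ of odd size at least three,*
$$\sum_{A:\,|A\cap J|>|J|/2}q_A=2\sqrt{\det\Sigma}\;\kappa(J).$$
2. *There is such a $J$ for which $q_A\le q_{A^c}$ whenever $|A\cap J|>|J|/2$.*

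*Proof.* Changing the sign of a direction changes no assignment. We may therefore assume that the vectors $\Sigma^{1/2}\theta_a$ have polar angles $t_1<\dots<t_k<t_1+\pi$. Extend the indices to $\mathbb Z$ by $\theta_{a+k}=-\theta_a$ and $t_{a+k}=t_a+\pi$. Put
$$\chi_a=\tfrac12\big(\operatorname{sgn}\langle u+D,\theta_a\rangle-\operatorname{sgn}\langle u,\theta_a\rangle\big).$$
For almost every $u$, each of the two sign sequences consists of alternating blocks of length $k$. Hence, modulo $2k$, the sequence $\chi$ equals $1$ on a run of $N$ consecutive integers, $-1$ on that run translated by $k$, and $0$ elsewhere. The run, reduced modulo $k$, is $A(u,D)$. So only *arcs* of $\mathbb Z/k\mathbb Z$ occur as types, where the empty and full sets count as arcs.

As a function of $u$, $\chi_a$ equals $\operatorname{sgn}\langle D,\theta_a\rangle$ on a strip of width $|\langle D,\theta_a\rangle|$, and vanishes elsewhere. Since $\mathbb E[DD^{\mathsf T}]=2\Sigma$, for $a<b<a+k$ we get
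$$\mathbb E\int\chi_a\chi_b\,du=\frac{2\langle\theta_a,\Sigma\theta_b\rangle}{\det(\theta_a,\theta_b)}=2\sqrt{\det\Sigma}\,\cot(t_b-t_a).\tag{3.3}$$

(1) The sum is the expected area of the set where a majority of $J$ is swapped, so we may assume $J=[k]$ and $k=2h+1$. Counting the positive and negative products gives
$$\sum_{a=1}^k\chi_a\chi_{a+h}=(N-h)_+-(N-h-1)_+=\mathbf 1\{N>h\}.$$
Now integrate and use (3.3).

(2) Let $I=(a,b]$ be an arc with $2\le b-a\le k-2$. The sequence $\chi$ changes value only at the ends of its runs. Checking the signs there gives
$$(\chi_{a+1}-\chi_a)(\chi_b-\chi_{b+1})=\mathbf 1\{A(u,D)=I\}-\mathbf 1\{A(u,D)=I^c\}.$$
Applying (3.3) to the four products on the left yields
$$q_I-q_{I^c}=2\sqrt{\det\Sigma}\int_{t_a}^{t_{a+1}}\!\!\int_{t_b}^{t_{b+1}}\cot''(y-x)\,dy\,dx.$$
The function $\cot''=2\cot+2\cot^3$ is strictly decreasing on $(0,\pi)$. Its mean over this rectangle therefore decreases strictly when $I$ is extended at either end. It follows that, for arcs $I\subsetneq I'$,
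$$q_I\le q_{I^c}\quad\Longrightarrow\quad q_{I'}<q_{(I')^c}.\tag{3.4}$$
This also covers the remaining sizes: the hypothesis is false if $|I|\le1$, and the conclusion is true if $|I'|\ge k-1$.

From each complementary pair of arcs select one with the smaller value of $q$, breaking ties arbitrarily. By (3.4), any arc containing a selected arc is selected. No singleton is selected. We show that the selected arcs are those containing a majority of some odd set. This step is a version of the structure theory of locally transitive tournaments [Bro80].

Let $\phi(a)\in(a,a+k]$ be the least $b$ such that $(a,b]$ is selected. For $a\le b\le a+k$, exactly one of $(a,b]$ and $(b,a+k]$ is selected, so
$$b\ge\phi(a)\iff\phi(b)>a+k.$$
This equivalence holds for all integers, since both sides are false for $b<a$ and true for $b>a+k$. It implies that $\phi$ is nondecreasing and that
$$\phi(b)=j+k\iff\phi(j-1)\le b<\phi(j).$$
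The range of $\phi$ is $k$-periodic. Hence $j$ belongs to it exactly when $\phi(j-1)<\phi(j)$.

Enumerate the range increasingly as $(j_i)_{i\in\mathbb Z}$. Then $\phi$ is constant on each $[j_i,j_{i+1})$. Its values on these intervals increase strictly and exhaust the range. So they equal $j_{i+h+1}$ for a fixed $h\ge0$.

Let $J$ be the range modulo $k$. We have shown that an arc is selected exactly when it contains more than $h$ elements of $J$. Taking complements of arcs with $h$ and $h+1$ such elements gives $|J|=2h+1$. Since no singleton is selected, $h\ge1$. This proves (2) for arcs. For all other sets, $q_A=q_{A^c}=0$. ∎

**Lemma 3.3.** *If $|J|=\ell\ge3$ is odd, then $\kappa(J)\ge\ell\tan(\pi/2\ell)$, with equality exactly for equally spaced angles.*

*Proof.* Write $\ell=2h+1$ and $x_a=\pi/2-(t_{a+h}-t_a)\in(-\pi/2,\pi/2)$. Then $\kappa(J)=\sum_{a=1}^\ell\tan x_a$ and $x_a+x_{a+h}=t_a-t_{a-1}>0$. For $x,y\in(-\pi/2,\pi/2)$ with $x+y>0$,
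$$\tan x+\tan y=\frac{2\sin(x+y)}{\cos(x+y)+\cos(x-y)}\ge2\tan\frac{x+y}2 .$$
Summing over the pairs $(x_a,x_{a+h})$ and using the strict convexity of $\tan$ on $(0,\pi/2)$ gives
$$\kappa(J)\ge\sum_{a=1}^\ell\tan\frac{t_a-t_{a-1}}2\ge\ell\tan\frac\pi{2\ell}.$$
Equality forces equal gaps, and equal gaps give equality. ∎

For $\ell=3$ this is Weitzenböck's inequality for a triangle.

### 3.3 Structure of the swap graph

Let $G_a$ be the graph on $[n]$ whose edges are the pairs swapped in direction $a$. Let $G=\bigcup_aG_a$, with the edge $ij$ carrying the set of *colours* $A_{ij}$. A pair is *isolated* if no edge of $G$ joins it to another vertex.

**Lemma 3.4.** *The permutation $\tau_a$ preserves each component of $G_a$, and acts on it by sorting its particles alone.*

*Proof.* Let $S$ be a component and $j\notin S$. Along $\theta_a$, the blue point of $j$ cannot lie between those of two swapped particles of $S$, since $j$ would then be swapped with one of them. So $j$ lies on the same side of all of $S$ in the blue order. It lies on that side in the red order too. Hence $S$ occupies the same ranks in both orders. ∎

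A cycle of $G$, of length at least three, is *mixed* if its edges together carry at least two colours.

**Proposition 3.5 (No mixed cycles).** *The graph $G$ contains a mixed cycle with probability at most $C(n\varepsilon)^3$.*

*Proof.* In a mixed cycle we can choose one colour on each edge so that two consecutive edges differ. List the vertices as $i_1,\dots,i_r$, with these two edges meeting at $i_r$.

Fix such a list and such a choice of colours. Condition on the shifts and reveal the blue points in order. Each of $B_{i_2},\dots,B_{i_{r-1}}$ must lie in one strip, and $B_{i_r}$ must lie in two non-parallel strips. By the strip bounds, the conditional probability is at most $(C\varepsilon)^r\prod_jW_{i_j}^2$.

Since $\mathbb EW_1^2<\infty$, summing over lists and colours gives the bound $\sum_{r\ge3}(C'n\varepsilon)^r$. This suffices if $C'n\varepsilon\le1/2$, and otherwise the claim is trivial. ∎

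**Proposition 3.6.** *Let $k\ge3$ be odd. If $G$ has no mixed cycle and every edge carries fewer than $k/2$ colours, the spliced vote returns $\sigma$.*

*Proof.* Let $i$ be a vertex and $\Gamma$ a component of $G-i$. The edges from $i$ to $\Gamma$ together carry fewer than $k/2$ colours. If there is one such edge, this is the hypothesis. If there are several, any two lie on a common cycle, so all carry the same single colour.

Relabel the red points so that $\sigma$ is the identity. We maintain the following invariant: the remaining blue and red labels form the same set $S$, and each current $\pi_a$ maps every $i\in S$ into its component of $G_a$. This holds initially by Lemma 3.4, and it survives the removal of a correct pair $i\mapsto i$.

If $\pi_a(i)\in\Gamma$, a simple path in $G_a$ from $i$ to $\pi_a(i)$ begins with an edge into $\Gamma$. Therefore
$$\#\{a:\pi_a(i)\in\Gamma\}<k/2.\tag{3.5}$$
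In particular, no incorrect pair has a majority.

It remains to find a correct pair that has one. Take $v\in S$, and let $i\in S$ be at maximal finite distance from $v$ in $G$. Every other vertex of $S$ in that component of $G$ is joined to $v$ by a shortest path, which avoids $i$. These vertices, if there are any, thus lie in a single component of $G-i$. By (3.5), $\pi_a(i)=i$ for more than half of the directions. ∎

### 3.4 On ambiguous pairs

We use the following case of the Chen–Stein bound [AGG89, Theorem 1]. Attach an event of probability $m$ to each pair in $[s]$, independent of the family of events attached to the pairs disjoint from it. Suppose that the events of two distinct overlapping pairs occur together with probability at most $m'$. Then
$$\Big|\mathbb P(\text{no event occurs})-e^{-\binom s2m}\Big|\le s^3(m^2+m').\tag{3.6}$$

Our lower bounds all come from one construction. Let $2\le s\le n$, and treat the particles $s+1,\dots,n$, if any, as deterministic. Given all particles, *mark* each pair $\{i,j\}\subseteq[s]$ independently with probability $w(X_i,X_j)$, where $w$ is symmetric. Put
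$$m=\mathbb Ew(X_1,X_2),\qquad\lambda=\tbinom s2m,$$
and let $Q$ be the law of $(X_1,X_2)$ given that $\{1,2\}$ is marked.

Choose a coupling $(Y^0,Y^1)$ of $Q$ with itself. For a set $M$ of disjoint pairs in $[s]$, sample independently a copy $(Y_e^0,Y_e^1)$ for each $e\in M$, the other particles of $[s]$, and $\sigma$. For $\eta\in\{0,1\}^M$, *scenario* $\eta$ places the particles $Y_e^{\eta_e}$ at $e$. Its labelling is $\sigma\circ\prod_{e:\eta_e=1}(e)$, where $(e)$ is the transposition of $e$.

The marking is *ambiguous* if the coupling can be chosen so that, for every $M$, all scenarios in which every pair of $M$ is isolated produce the same observed data.

**Lemma 3.7.** *Suppose that the marking is ambiguous, that $\lambda\le\Lambda$, and that for every pair $e\subseteq[s]$,*
$$\mathbb E[w(X_1,X_2)\mid X_1]\le Km,\qquad\mathbb P(e\text{ is not isolated}\mid e\text{ is marked})\le\delta .$$
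*Then every estimator based on the observed data satisfies*
$$\mathbb P(\hat\sigma=\sigma)\le e^{-\lambda/2}+\lambda\delta+C_{K,\Lambda}\,\lambda^2/s.$$
*This holds for any kind of observed data, and with any event determined by the particles in the role of "$e$ is isolated".*

*Proof.* Outside an event of probability $\lambda\delta+O(\lambda^2/s)$, the marked pairs are isolated and disjoint. Let $u_t$ be the probability that no pair in $[t]$ is marked. By (3.6) and a union bound,
$$u_s\le e^{-\lambda}+O(\lambda^2/s),\qquad u_{s-2r}\le u_s+2rsm.$$

Fix a set $M$ of $r$ disjoint pairs. Each of its $2^r$ scenarios has the law of the model given that the pairs of $M$ are marked. Their labellings are all different. By ambiguity, at most one scenario both isolates every pair of $M$ and has a correct estimate. We may use the same marks among the particles outside $M$ in all scenarios. Hence
$$\mathbb P(M\text{ is the set of marked pairs, all are isolated, }\hat\sigma=\sigma)\le m^r2^{-r}u_{s-2r}.$$
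There are at most $\binom s2^r/r!$ choices of $M$, so the sum over $M$ is at most
$$\sum_{r\ge0}\frac{(\lambda/2)^r}{r!}(u_s+2rsm)=e^{\lambda/2}(u_s+\lambda sm)\le e^{-\lambda/2}+O(\lambda^2/s).\qquad∎$$

**Lemma 3.8.** *Let the data be $(\pi_1,\dots,\pi_k)$. If $Q$ gives equal probability to the types $A$ and $A^c$ for every $A$, the marking is ambiguous.*

*Proof.* Couple $Y^0$ and $Y^1$ so that their types are complementary. Consider a scenario in which all pairs of $M$ are isolated. By Lemma 3.4, outside these pairs $\tau_a$ depends only on the other particles. On $e\in M$, it is the transposition if $a$ belongs to the type of $e$, and the identity otherwise. Changing $\eta_e$ thus multiplies both $\tau_a$ and the labelling by $(e)$, and the two factors cancel in $\pi_a$. ∎

The *balanced marking* marks a short pair of type $A$ with probability $\min(p_A,p_{A^c})/p_A$, taken to be $0$ if $p_A=0$. It marks no other pair. When $k=2$, we also leave the types $\emptyset$ and $\{1,2\}$ unmarked. This marking is ambiguous by Lemma 3.8. By (3.2) and (3.1), for $s=n$ and small $\varepsilon$ we may take
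$$K=C_L,\qquad\delta=C_Ln\varepsilon.\tag{3.7}$$

## 4. Critical scales: proofs of the main results

We begin with the bound for the vote. Apply Propositions 3.5 and 3.6 to the directions of an odd set $J$ with $|J|\ge3$. Bound the probability that some pair is swapped by a majority of $J$ using Lemmas 3.1 and 3.2(1). For all $n$ and $\varepsilon$, this gives
$$\mathbb P(\text{the spliced vote on }J\text{ fails})\le\kappa(J)\rho_n+C(n\varepsilon)^3.\tag{4.1}$$

**Proof of Proposition 2.4.** Declare every pair isolated, so that $\delta=0$, and take $s=n$. For two particles $(b_1,z_1)$ and $(b_2,z_2)$, put $u=(b_1-b_2)/\varepsilon$. Exchanging their red points is the measure-preserving involution $(z_1,z_2)\mapsto(z_2-u,z_1+u)$. For a radius $r$, use the marking
$$w=\mathbf 1\{|b_1-b_2|\le r\}\,\min\Big(1,\frac{g(z_1+u)g(z_2-u)}{g(z_1)g(z_2)}\Big).$$
Then $Q$ is invariant under the exchange. Coupling a pair with its image shows that the marking is ambiguous, even when all coordinates are observed. We have $\mathbb E[w\mid X_1]\le\pi r^2\|f\|_\infty$ and $m=\int_{|v|\le r}\gamma(v)\psi(v/\varepsilon)\,dv$, where
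$$\psi(u)=\iint\min\{g(z_1)g(z_2),\,g(z_1+u)g(z_2-u)\}\,dz_1dz_2 .$$
By continuity of translations in $L^1$, $\psi(u)\to1$ as $u\to0$.

If $n\varepsilon\to\infty$, take $r=\beta/n$ with $\beta$ fixed. Then $K$ stays bounded and $\lambda\to\pi\beta^2\|f\|_2^2/2$. Apply Lemma 3.7 and let $\beta\to\infty$ to obtain the first claim.

For Gaussian shifts, $\psi(u)=\mathbb P(\sqrt2\,|\xi|>|\Sigma^{-1/2}u|)$ with $\xi$ standard normal on $\mathbb R$. Hence $\int\psi=2\pi\sqrt{\det\Sigma}$. If $n\varepsilon\to0$, take $r=L\varepsilon$. Lemma 3.7 gives
$$\mathcal E_n^{\rm full}\ge(1-o(1))\frac\lambda2=(1-o(1))\frac{n^2\varepsilon^2}4\|f\|_2^2\int_{|u|\le L}\psi .$$
Letting $L\to\infty$ gives $\liminf\mathcal E_n^{\rm full}/\rho_n\ge\pi/2$. For the reverse bound, apply (4.1) to $\ell$ directions with equally spaced angles $t_a$, and note that $\ell\tan(\pi/2\ell)\to\pi/2$. ∎

**Proof of Theorem 2.3.** Part (2) follows from Lemma 3.3, since $\ell\tan(\pi/2\ell)$ is strictly decreasing in $\ell$. Part (3) follows from Proposition 2.4. The upper bound in part (1) is (4.1).

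For the lower bound, use the balanced marking with $s=n$. Since $k\ge3$, one of $A$ and $A^c$ has at least two elements. Lemma 3.1 gives
$$\frac\lambda{n^2\varepsilon^2}\longrightarrow\frac{\|f\|_2^2}2\sum_{A\subseteq[k]}\min(q_A^L,q_{A^c}^L).$$
Both $\lambda$ and $\delta$ tend to zero, so Lemma 3.7 yields $\mathcal E_n(\Theta)\ge(1-o(1))\lambda/2$. Let $L\to\infty$, and take $J$ from Lemma 3.2(2). Exactly one of $A$ and $A^c$ contains a majority of $J$, so
$$\sum_A\min(q_A,q_{A^c})=2\sum_{A:\,|A\cap J|>|J|/2}q_A=4\sqrt{\det\Sigma}\;\kappa(J).$$
Therefore $\liminf\mathcal E_n(\Theta)/\rho_n\ge\kappa(J)\ge\kappa^*(\Theta)$. ∎

**Proof of Theorem 2.1.** Write $c^L=\min(c_1^L,c_2^L)$.

*Upper bounds.* When $\varepsilon\to0$, the expected number of edges of $G_a$ is $(c_a+o(1))n^2\varepsilon$. Every point mismatched by $\pi_a$ lies on such an edge, which gives the upper bound in (2). Also, $\pi_a=\sigma$ exactly when $G_a$ has no edge. By (3.1) we may use (3.6) with $m'=C\varepsilon^2$. Hence $\mathbb P(\pi_a=\sigma)\to e^{-\alpha c_a}$ for $\alpha<\infty$.

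*Lower bound in (1) for $\alpha<\infty$.* The balanced marking with $s=n$ has $m\sim4c^L\varepsilon$, so $\lambda/2\to\alpha c^L$. By Lemma 3.7 and (3.7), every policy succeeds with probability at most $e^{-\alpha c^L}+o(1)$. Let $L\to\infty$.

*Lower bound in (2).* Use the same marking, and consider the two scenarios for $M=\{e\}$. With probability at least $1-2\delta$, both isolate $e$. In that case they produce the same output, so each of the two points of $e$ is mismatched in at least one scenario. Thus
$$\mathbb E\big[\#\{i\in e:\hat\sigma(i)\ne\sigma(i)\}\,;\ e\text{ is marked and isolated}\big]\ge m(1-2\delta).$$
Marked pairs are edges of $G$, so the isolated ones are disjoint. Summing over $e$ gives at least $\lambda(1-2\delta)\sim2c^Ln^2\varepsilon$ expected mismatches. Let $L\to\infty$.

*The case $\alpha=\infty$.* By Proposition 2.4 and passage to subsequences, we may assume that $n\varepsilon$ is bounded. Swapped pairs need no longer be isolated with high probability, so we condition on most of the particles. Fix $\beta>0$, take $s=\lceil\sqrt{\beta/\varepsilon}\,\rceil=o(n)$, and call the particles $s+1,\dots,n$ *frozen*.

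For a pair of particles $y$, let $H(y)$ be the set of particle values swapped with a member of $y$ in some direction. Call $y$ *free* if $H(y)$ contains no frozen particle. Let $Q_a$ be the law of a pair conditioned to be short and of type $\{a\}$. Let $F_a$ be the $Q_a$-measure of the free pairs, which is a function of the frozen particles.

For short $y$, (3.1) gives $\mu(H(y))\le C_L\varepsilon$. So for large $n$,
$$\mathbb EF_a\ge(1-C_L\varepsilon)^n\ge2\zeta,$$
where $\zeta>0$ does not depend on $\beta$. The covariance of the events that $y$ and $y'$ are free is
$$\big(1-\mu(H(y)\cup H(y'))\big)^{n-s}-\big(1-\mu(H(y))\big)^{n-s}\big(1-\mu(H(y'))\big)^{n-s}\le n\,\mu(H(y)\cap H(y')).$$
By (3.2), both marginals of $Q_a$ are at most $C_L\mu$. Together with (3.1), this gives
$$\operatorname{Var}F_a\le n\int Q_a\{y:x\in H(y)\}^2\,\mu(dx)\le C_Ln\varepsilon^2\,\mathbb EW_1^2\longrightarrow0 .$$
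So $F_1,F_2\ge\zeta$ with probability tending to one. Condition on frozen particles for which this holds.

Modify the balanced marking on $[s]$ as follows. Mark only free pairs, and multiply the marking probability for type $\{a\}$ by $\zeta/F_a\le1$. Each of the two types then has marked mass $\zeta\min(p_{\{1\}},p_{\{2\}})$, so Lemma 3.8 applies. We may take $K=C_L/\zeta$ and $\delta=C_Ls\varepsilon\to0$, while $\lambda/2\to\beta\zeta c^L$. By Lemma 3.7, the success probability is at most $e^{-\beta\zeta c^L}+o(1)$. Let $\beta\to\infty$. ∎

## 5. Application to the choice of directions

Assume $n\varepsilon_n\to0$. When $\Sigma$ is a multiple of the identity, Theorem 2.3 and Proposition 2.4 give the following values.

| Data | $\lim\mathcal E_n/\rho_n$ |
|---|---|
| Two axes and one diagonal | $2$ |
| Three equally spaced directions | $\sqrt3\approx1.732$ |
| Four equally spaced directions | $2$ |
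| Five equally spaced directions | $5\tan(\pi/10)\approx1.625$ |
| Six equally spaced directions | $\sqrt3$ |
| All coordinates, Gaussian shifts | $\pi/2\approx1.571$ |

Thus four equally spaced directions are worse than three, and six are no better than three.

For satellite images it is natural to take $\Sigma=\operatorname{diag}(s_\parallel^2,s_\perp^2)$, with the first axis along the flight path and $s_\perp>0$ describing transverse noise. The directions of $(0,1)$ and $(\pm\sqrt3\,s_\perp,s_\parallel)$ then form an optimal triple. Their spliced vote fails with probability
$$(\sqrt3+o(1))\,s_\parallel s_\perp\|f\|_2^2\,n^2\varepsilon_n^2 .$$
For Gaussian shifts this is asymptotically $2\sqrt3/\pi$ times the optimum with full information. Each splice changes the votes of at most $k$ remaining blue labels. For fixed $k$, the vote therefore takes linear time after the $O(n\log n)$ sorting.

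## 6. Discussion

An isolated disagreement between two assignments shows that one of them has swapped a pair, but does not show which. This is why a second assignment improves neither the scale nor the Poisson parameter of [DLMS26]. A third one identifies the faulty direction. Splicing keeps this test valid when swaps overlap, and mixed cycles are unlikely below the scale $n^{-1}$.

For $k\ge3$, we have not determined the limit of $\mathcal E_n(\Theta)$ when $n\varepsilon_n$ tends to a positive constant. We also leave open how many assignments are needed to reach the scale $n^{-2/d}$ in dimension $d\ge3$. Finally, all our results assume i.i.d. shifts, so they do not cover the correlations produced by real terrain.

## Appendix A. Two directions with ranks

Theorem 2.1 depends on the policy seeing only the assignments. In the product model below, keeping the ranks makes recovery possible up to the scale $n^{-1}$. The failure probability is then of order $n\varepsilon_n$, which is still much larger than the order $(n\varepsilon_n)^2$ achieved by three assignments.

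**Proposition A.1.** *Let $f$ be uniform, let the two coordinates of $Z_1$ be independent, and let $n\varepsilon_n\to0$. Among estimators that see the ranks of all labelled blue and red points along the two axes, the least failure probability is of order $n\varepsilon_n$.*

*Proof. Upper bound.* Let $v_i$ and $v_i+\Delta_i$ be the rank vectors of $B_i$ and $R_i$, each ranked within its own colour. Match each red point to the blue point with the nearest rank vector in the sup norm. If this is not a bijection, return any permutation. An error requires $\|v_j-v_i\|_\infty\le2\|\Delta_i\|_\infty$ for some $j\ne i$.

The two coordinates are independent, and the particles are exchangeable in each. So, given $v_i$ and $\Delta_i$, the two entries of $v_j$ are independent and uniform on $n-1$ values each. The failure probability is therefore at most
$$n(n-1)\,\mathbb E\Big(\frac{4\|\Delta_1\|_\infty}{n-1}\Big)^2\le32\,\mathbb E\|\Delta_1\|_\infty^2 .$$
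Now $\|\Delta_1\|_\infty$ is at most the degree of vertex $1$ in $G$. Given $X_1$, this degree is binomial with mean at most $Cn\varepsilon W_1$. Its second moment is thus $O(n\varepsilon)$.

*Lower bound.* Divide the plane into grid cells of side $1/(16n)$. Consider pairs whose four points lie in one cell and whose shift coordinates are bounded by $L$ in absolute value. For $a=1,2$, the probability of being such a pair, with type $\{a\}$, is of order $\varepsilon/n$. Indeed, coordinate $a$ contributes a factor of order $\varepsilon$, and the other a factor of order $1/n$. Given one particle, this probability is at most $C_L\varepsilon/n$.

Mark these pairs, thinning the more frequent type so that both types have equal mass. With $s=n$, the constant $K$ is bounded and $\lambda$ is of order $n\varepsilon$. Call a marked pair isolated if no other blue or red point lies in the row or column of its cell. Every coordinate of every point has density at most $1$, so $\delta\le4n/(16n)=1/4$.

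Given its type, a marked pair has a uniformly distributed cell. Its two blue orders are uniform and independent of the cell, because the particles can be exchanged in each coordinate separately. We can therefore couple $Y^0$ and $Y^1$ to have the same cell, the same blue orders and complementary types. Both red orders are then reversed, and exchanging the red labels undoes this. For isolated pairs, all comparisons with other points are determined by the cell.

The marking is thus ambiguous for rank data. Lemma 3.7 gives a failure probability of at least $(1/4-o(1))\lambda$. ∎
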